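# On Stability and Topological Regularity of Stationary Points

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A stationary point is stable if every small perturbation of the data has a stationary point nearby, unique or not. The usual proofs of stability detect a change in the topology of the level sets. M. Herman asked whether a critical point of a real analytic function at which no such change occurs can always be removed by a deformation. We answer this question in the negative in every dimension $n\ge4$. There is a polynomial of degree seven which, near an algebraically isolated critical point, is topologically equivalent to a linear function, and every $C^4$-small perturbation of it has a critical point nearby. For large $n$, allowing higher degree, we can force every $C^4$-close Morse function to have at least $2^{n-6}/n$ critical points. Finally, for constrained problems with linearly independent binding gradients and nonsingular Karush-Kuhn-Tucker matrices, we characterize $C^2$-stability by a finite recursion on Schur complements.

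## 1. INTRODUCTION

Let $\bar x$ be a stationary point of a problem with finitely many constraints,

$$\min\{f_0(x)\mid f_i(x)=0,\ i\in I,\ \ f_i(x)\le0,\ i\in I'\}.\tag{1.1}$$

We call $\bar x$ *$C^r$-stable* if for every $\delta>0$ there is an $\alpha>0$ with the following property: every problem whose data differ from those of (1.1) by less than $\alpha$ in the $C^r$ norm has a stationary point within distance $\delta$ of $\bar x$. Strong stability in the sense of M. Kojima [11] asks for this with $r=2$, and for local uniqueness as well.

Under the linear-independence constraint qualification (LICQ), H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer [9] showed that strong stability is equivalent to the strong regularity of S. M. Robinson [14]. They worked with the matrices

$$M(J)=\begin{pmatrix}A&B&C(J)\\-B^T&0&0\\-C(J)^T&0&0\end{pmatrix},\qquad J\subset\{1,\dots,p\}.\tag{1.2}$$

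Here $A$ is the Hessian of the Lagrangian, and $B$ contains the gradients of the equalities and of the inequalities with positive multipliers. The matrix $C(J)$ selects from the gradients of the $p$ remaining binding inequalities. The determinants of the $M(J)$ have a common nonzero sign exactly when a certain Schur complement exists and is positive definite. For strong stability, therefore, the topological and the algebraic points of view lead to the same answer.

When uniqueness is dropped, the standard tools are topological. A stationary point persists if its index is nonzero [6, 4], or if the homology of the lower level sets changes at it (cf. [8]). The basic question is whether topology accounts for all stability.

Call a critical point of $f$ *topologically regular* if a local homeomorphism transforms $f$ into a nonconstant affine function. No topological invariant distinguishes such a point from a noncritical one. M. Herman asked whether a real analytic germ whose family of level sets is topologically trivial always has a deformation without critical points; the question is recorded by B. Teissier [15]. That provisional note, which does not claim a complete proof, outlines an affirmative answer for *algebraically isolated* critical points, that is, those isolated among the complex critical points. Functions of two variables are treated in [5, 3], and the number of critical points of Morse approximations is studied by H. King [10].

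In Section 2 we attach a topologically regular critical point to every spanning tree of the $n$-cube, $n\ge4$. In Section 3 we choose the tree so that this point is $C^4$-stable. Thus Herman's question has a negative answer for all $n\ge4$, even for algebraically isolated critical points. For large $n$, exponentially many critical points are unavoidable in Morse functions that are $C^4$-close. The obstruction is a linear dependence, with prescribed signs, among the singular points of a quartic. The case $n=3$ is not decided here.

In Section 4 we return to (1.1) and to Kojima's $C^2$ norm. Assuming the LICQ and that all $M(J)$ are nonsingular, with arbitrary signs of the determinants, we give a necessary and sufficient condition for stability in terms of iterated Schur complements. A quadratic program in five variables shows that here, too, stability need not come from a change of homotopy type.

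Throughout, *form* means homogeneous polynomial, and $C^r$ norms are taken on a fixed ball about the stationary point unless another set is named. As in [9], $\operatorname{In}(H)$ lists the numbers of positive, negative, and zero eigenvalues of a symmetric matrix $H$.

## 2. CRITICAL POINTS ATTACHED TO SPANNING TREES

Let $n\ge4$ and

$$K(x)=(n-1)\sum_{i=1}^n x_i^4-\Big(\sum_{i=1}^n x_i^2\Big)^2 .\tag{2.1}$$

A *node of type $i$* is a vector $v$ with $v_i=0$ and all other entries $\pm1$. So the nodes are the midpoints of the edges of the cube $[-1,1]^n$. Since $\partial_iK=4x_i\big((n-1)x_i^2-\sum_jx_j^2\big)$, the real or complex critical points of $K$ are the multiples of the nodes. At a node $v$ of type $i$, the Hessian of $K$ annihilates $v$. On $v^\perp$ it has the eigenvalue $-4(n-1)$ in the $i$th coordinate direction and the eigenvalue $8(n-1)$ otherwise.

Choose disks $D_v\subset v+v^\perp$ centered at the nodes, and a number $\eta>0$, so small that:

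- the cones over the $D_v$ meet only at the origin;
- every function $A$ with $\|A-K\|<\eta$ in $C^2(D_v)$ has exactly one critical point $y_v(A)$ on $D_v$, which is interior and nondegenerate.

Put $c_v(A)=A(y_v(A))$. The derivative of $c_v(A+\tau E)$ with respect to $\tau$ is $E(y_v(A+\tau E))$, and $|y_v(A)-v|=O(\|A-K\|)$. Hence

$$c_v(A+E)=c_v(A)+E(v)+O\big(\|E\|\,(\|E\|+\|A-K\|)\big).\tag{2.2}$$

For a function $F$ and $s>0$, write $F_s(y)=s^{-4}F(sy)$. On any interval where $\|F_s-K\|<\eta$ we define the *reduced function* $\varphi_v^F(s)=s^4c_v(F_s)$. At the point $s\,y_v(F_s)$ the gradient of $F$ is parallel to $v$, and

$$(\varphi^F_v)'(s)=v^T\nabla F\big(s\,y_v(F_s)\big).\tag{2.3}$$

So the zeros of $(\varphi_v^F)'$ correspond to the critical points of $F$ in the cone over $D_v$.

Let $T$ be a spanning tree of the graph of the cube. Put $\sigma_v=-1$ if $v$ is the midpoint of an edge of $T$, and $\sigma_v=+1$ otherwise. Call $v$ *even* if $\sigma_{-v}=\sigma_v$, and *odd* otherwise. Choose an even integer $N\ge6$ and forms $g_N,g_{N+1}$ of degrees $N,N+1$ such that

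- $\operatorname{sign}g_N(v)=\sigma_v$ at the even nodes,
- $g_N(v)=0$ and $\operatorname{sign}g_{N+1}(v)=\sigma_v$ at the odd nodes.

For large $N$ this is possible by interpolation. Set

$$f=K+g_N+g_{N+1}.\tag{2.4}$$

Adding terms of high order to a function with a one-dimensional critical set is a classical device (cf. [7]). Apply (2.2) with $A=K$. Since $2N-4\ge N+2$, we obtain, as $s\to0$,

$$\varphi^f_v(s)=\sigma_v\gamma_vs^{d_v}+O(s^{d_v+1}),\qquad \gamma_v>0,\quad d_v\in\{N,N+1\}.\tag{2.5}$$

This function is analytic, so the expansion may be differentiated.

**THEOREM 2.1.** *The origin is an algebraically isolated, topologically regular critical point of $f$.*

*Proof.* Since $f_s\to K$ as $s\to0$, the small complex critical points of $f$ lie in narrow cones about the lines $\mathbb Cv$. There (2.3) remains valid for complex $s$. By (2.5), $(\varphi_v^f)'$ has no small nonzero root. So the origin is algebraically isolated.

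Now consider the unit sphere $\mathbb S\subset\mathbb R^n$. At a critical point of $K|_{\mathbb S}$ the nonzero coordinates have equal modulus. If there are $k$ of them, the critical value is $(n-1)/k-1$. Hence the critical points with value at most zero are:

- $2^n$ nondegenerate minima, one in each open orthant;
- the normalized nodes, which are nondegenerate of index one and have value zero.

Also, $K\ge0$ on the coordinate hyperplanes.

For small $r>0$, the function $f_r|_{\mathbb S}$ has exactly one critical point near each of these, of the same index, and all its other critical values are positive. The argument for (2.5), applied on $\mathbb S$, shows that the critical value near $v/|v|$ has sign $\sigma_v$ and order $r^{d_v-4}$. Thus zero is a regular value. The set $\{f_r\le0\}\cap\mathbb S$ consists of $2^n$ disks, one in each orthant, with one 1-handle for each edge of $T$. That handle joins the disks belonging to the two ends of the edge. Since $T$ is a spanning tree, the set is a smooth closed disk. By the disk theorem [13], a diffeomorphism of $\mathbb S$ carries a hemisphere onto it. Therefore, for a small fixed $r$, there are a diffeomorphism $\phi$ of $\mathbb S$ and a smooth function $u>0$ with

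$$f(r\phi(\theta))=u(\theta)\,\theta_1,\qquad\theta\in\mathbb S.\tag{2.6}$$

It remains to make $f$ conical; we use Milnor's vector field argument [12]. If $x\neq0$ is small and $\nabla f(x)$ is parallel to $x$, then $f(x)\ne0$ and $x^T\nabla f(x)/f(x)>1$. Indeed, this quotient tends to $4$ in the directions of the critical points of $K|_{\mathbb S}$ with nonzero value, and it tends to $d_v$ along the curve of spherical critical points near a node $v$.

Consequently, on $0<|x|\le r$ there are a smooth vector field $V$ and a smooth function $\lambda\ge1$ with

$$x^TV=|x|^2,\qquad V^T\nabla f=\lambda f.$$

Locally, take $\lambda=1$ where $x$ and $\nabla f$ are independent, and take $V=x$ near the other points. Then patch by a partition of unity.

Let $x(t,\theta)$, $t\le0$, be the trajectory of $V$ with $x(0,\theta)=r\phi(\theta)$. Then $|x(t,\theta)|=re^t$ and

$$f(x(t,\theta))=a(t,\theta)\,u(\theta)\,\theta_1,\qquad a(t,\theta)=\exp\Big(-\int_t^0\lambda(x(\tau,\theta))\,d\tau\Big).$$

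The function $a$ increases strictly with $t$, and $a\le e^t$. So $x(t,\theta)\mapsto a(t,\theta)u(\theta)\theta$, together with $0\mapsto0$, is a homeomorphism of the ball onto a neighborhood of the origin. It transforms $f$ into the first coordinate. ∎

## 3. THE STABILITY THEOREM

The following is our main result.

**THEOREM 3.1.** *Let $a,b\ge0$ be integers. There is a polynomial $f$ of degree seven in $a+b+4$ variables, with $\operatorname{In}(\nabla^2f(0))=(a,b,4)$, for which the origin is an algebraically isolated, topologically regular, and $C^4$-stable critical point.*

A smooth or analytic deformation of $f$ is $C^4$-small for small values of its parameter. Hence Theorem 3.1 answers Herman's question in the negative in all dimensions $n\ge4$. In high dimension much more is true.

**THEOREM 3.2.** *For every sufficiently large $n$ there is a polynomial $f$ on $\mathbb R^n$, with an algebraically isolated, topologically regular critical point at the origin, which has the following property. For every $\delta>0$, each function sufficiently $C^4$-close to $f$ has in the ball $|x|<\delta$ either a point where all its derivatives of orders $1,2,3$ vanish, or at least $2^{n-6}/n$ critical points.*

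For a Morse function only the second alternative is possible. The proofs rest on two lemmas.

**LEMMA 3.3.** *A form of degree one or two that vanishes at all nodes is zero. A cubic form that vanishes at all nodes is a linear combination of $\partial_1K,\dots,\partial_nK$.*

*Proof.* On the nodes of type $i$ we have $x_i=0$ and $x_j^2=1$ for $j\ne i$, and the squarefree monomials not containing $x_i$ are linearly independent there. As $n\ge4$, every squarefree monomial of degree at most three omits some variable. So its coefficient in the given form is zero. This settles degree one.

For $\sum a_jx_j^2$ we get $\sum_{j\ne i}a_j=0$ for all $i$, hence $a=0$. For $\sum a_jx_j^3+\sum_{j\ne l}b_{jl}x_jx_l^2$ we get $a_j+\sum_{l\ne i,j}b_{jl}=0$ whenever $i\neq j$. Thus $b_{jl}=b_j$ does not depend on $l$, and $a_j=-(n-2)b_j$. The form is then $-\frac14\sum b_j\partial_jK$. ∎

Fix a complement $W$ of the span of the $\partial_iK$ in the space of cubic forms. For a polynomial $G=K+{}$(terms of lower degree), the functions $\varphi_v^G(s)$ are defined for large $s$ and are Laurent series in $s$. We say that $G$ *reverses* the node $v$ if $\sigma_v(\varphi_v^G)'(s)<0$ for all large $s$.

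Here is how reversal will be detected. Let $G_0=K+{}$(terms of lower degree) satisfy $\varphi_v^{G_0}\equiv0$; an example is $G_0=K$. Suppose that $G-G_0$ has a leading form $p$ of degree $j\in\{1,2,3\}$. By (2.2), $\varphi_v^G(s)=p(v)s^j+O(s^{j-1})$ as $s\to\infty$. Therefore

$$\sigma_v\,p(v)<0\quad\Longrightarrow\quad G\text{ reverses }v.\tag{3.1}$$

**LEMMA 3.4.** *Let $f$ be as in (2.4), let $\delta>0$, and let $F^k\to f$ in $C^4$. After passing to a subsequence, one of the following holds.*

*(i) Each $F^k$ has a point in $|x|<\delta$ where its derivatives of orders $1,2,3$ vanish.*

*(ii) There is a polynomial $G=K+p_3+p_2+p_1\ne K$, where $p_j$ is a form of degree $j$ and $p_3\in W$, with two properties. If $G$ reverses $m$ nodes, then each $F^k$ has at least $m$ critical points in $|x|<\delta$. If $G$ has a nondegenerate critical point, then each $F^k$ has a critical point in $|x|<\delta$.*

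*Proof.* The cubic term of the Taylor expansion of $f$ at a point $z$ is $\sum z_i\partial_iK+O(|z|^2)$, and the $\partial_iK$ are linearly independent. By the inverse function theorem there are points $z_k\to0$ at which the cubic Taylor term of $F^k$ lies in $W$. Replace $F^k$ by $F^k(z_k+\cdot)-F^k(z_k)$; these functions still converge to $f$ in $C^4$ near the origin. Let $p^k_1,p^k_2,p^k_3$ be their first three Taylor terms. Using any norm on forms, put

$$\rho_k=\max\big(|p_1^k|^{1/3},\,|p_2^k|^{1/2},\,|p_3^k|\big).$$

Then $\rho_k\to0$. If $\rho_k=0$ infinitely often, (i) holds.

Otherwise, a subsequence of $G^k(y)=\rho_k^{-4}F^k(\rho_ky)$ converges in $C^4$ on compact sets to a polynomial $G\neq K$ of the stated type. A nondegenerate critical point of $G$ persists for $G^k$, and so gives critical points of $F^k$ tending to the origin.

For the nodes, Taylor's formula gives constants $c,c'$ such that, for $s\ge\rho_k$ and $s$ small,

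$$\|F^k_s-K\|_{C^2(D_v)}\le c\Big(\frac{\rho_k}s+\sup_{|x|\le c's}|D^4F^k(x)-D^4K|\Big).$$

Fix a small $s_0<\delta/(2c')$ and a large $R$. For large $k$ the right-hand side is less than $\eta$ throughout $R\rho_k\le s\le s_0$. So $\varphi_v^{F^k}$ is defined on this whole interval.

At $s=s_0$ its derivative has sign $\sigma_v$ for large $k$, by (2.3) and (2.5). At $s=R\rho_k$ its derivative equals $\rho_k^3(\varphi_v^{G^k})'(R)$. If $G$ reverses $v$, this has sign $-\sigma_v$ for large $k$. Hence the derivative vanishes in between, and $F^k$ has a nonzero critical point in the cone over $D_v$. Different nodes give different points. ∎

*Proof of Theorem 3.1.* We first take $a=b=0$, so that $n=4$.

*Step 1: the tree.* Let $v^{ii}$ have entry $0$ in position $i$ and entries $1$ elsewhere. For $j\ne i$, obtain $v^{ij}$ from $v^{ii}$ by changing the $j$th entry to $-1$. The $32$ nodes are the vectors $\pm v^{ij}$. Consider the array

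$$(\omega_{ij})=\begin{pmatrix}0&-7&-1&8\\5&2&-2&-5\\5&4&-4&-5\\-10&1&7&2\end{pmatrix}.\tag{3.2}$$

Its row sums vanish, and $\omega_{ii}+\omega_{il}+\omega_{li}+\omega_{ll}=0$ for all $i\ne l$. It follows that

$$\sum_{i,j}\omega_{ij}\,p(v^{ij})=0\qquad\text{for every quadratic form }p.\tag{3.3}$$

Indeed, $x_k^2$ is constant along each row. If $\{i,l,j,k\}=\{1,2,3,4\}$, then $x_jx_k$ contributes $2(\omega_{ii}+\omega_{il})$ in row $i$, contributes $2(\omega_{ll}+\omega_{li})$ in row $l$, and vanishes in the other two rows.

Define

$$\sigma_{\pm v^{ij}}=\operatorname{sign}\omega_{ij}\quad\text{for }(i,j)\ne(1,1),\qquad\sigma_{v^{11}}=-1,\qquad\sigma_{-v^{11}}=+1.$$

The edges with $\sigma=-1$ form a spanning tree. To see this, consider the two paths

$$({+}{+}{+}{+}),\ ({+}{+}{-}{+}),\ ({-}{+}{-}{+}),\ ({-}{-}{-}{+}),\ ({-}{-}{+}{+}),\ ({+}{-}{+}{+})$$

and

$$({+}{+}{-}{+}),\ ({+}{-}{-}{+}),\ ({+}{-}{-}{-}).$$

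Their midpoints are $v^{33},v^{13},-v^{24},-v^{34},v^{12}$ and $v^{23},-v^{41}$, which correspond to the seven negative entries of (3.2). The two paths form a tree $T_+$ containing one vertex from each antipodal pair. The edge with midpoint $v^{11}$ joins $({+}{+}{+}{+})\in T_+$ to $({-}{+}{+}{+})\in-T_+$. Our tree is the union of $T_+$, $-T_+$, and this edge. Its only odd nodes are $\pm v^{11}$.

*Step 2: the polynomial.* Put

$$\ell=x_2+x_3+x_4,\qquad w=x_2^2+x_3^2+x_4^2,$$

$$P=(x_2+x_3)(x_2+x_4)(x_3+x_4),\qquad h=P-x_1^2\ell.$$

Then $h(v^{11})=8$, and $h$ vanishes at all even nodes. Let $h_{ij}$ be the composition of $h$ with a signed permutation of the coordinates taking $v^{ij}$ to $v^{11}$. The polynomial

$$f=K+\sum_{(i,j)\ne(1,1)}\operatorname{sign}(\omega_{ij})\,h_{ij}^2-|x|^4h\tag{3.4}$$

has degree seven and is of the type (2.4) with $N=6$. So Theorem 2.1 applies to it. We choose $W$ so that $h\in W$.

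*Step 3: an exceptional family.* The surface $K=0$ is a Kummer surface, and we need the classical fact that such surfaces are tangent hyperplane sections of the Igusa quartic (cf. [2]). We verify directly what is used. Put $I_t=K+4th+2t^2x_1^2$. Then

$$I_t=2x_1^2(x_1^2-w-2t\ell+t^2)+\sum_{2\le j<k}(x_j^2-x_k^2)^2+4tP,\tag{3.5}$$

$$2I_t=(2x_1^2-w-2t\ell+t^2)^2-(3\ell-t)\prod_{j=2}^4(\ell-2x_j-t).\tag{3.6}$$

Both identities follow by expansion; for (3.6), use the elementary symmetric functions of $x_2,x_3,x_4$. We claim that

$$\varphi_v^{I_t}\equiv0\qquad\text{for every even node }v.\tag{3.7}$$

Since $(I_t)_s=I_{t/s}$, it suffices to find, for small $t$, a point of $D_v$ at which $I_t$ and its gradient vanish. If $v$ is an even node of type 1, then (3.5) shows that $v$ itself is such a point.

If $v$ has another type, then for $t=0$ the squared quadric in (3.6) and exactly two of the four linear factors vanish at $v$. Their differentials annihilate $v$, and they are independent because $\nabla^2K(v)$ has rank three. So these three functions keep a common zero on $D_v$ for small $t$. By (3.6), that zero is the required point. This proves (3.7).

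Next, $I_t$ has a nondegenerate critical point whenever $t\ne0$. As $I_t(x)=t^4I_1(x/t)$, we may take $t=1$. On the plane $x=\frac12(0,\xi+\zeta,\xi-\zeta,\xi-\zeta)$, formula (3.5) reads

$$I_1=\xi^2(2\zeta^2-4\zeta+4\xi).$$

This has a nondegenerate minimum at $(\xi,\zeta)=(\frac13,1)$, that is, at $x=\frac13(0,2,-1,-1)$. The function $I_1$ is invariant under $x_1\mapsto-x_1$ and under $x_3\leftrightarrow x_4$. Hence this point is critical in $\mathbb R^4$, and its Hessian splits. The second derivatives along $(1,0,0,0)$ and $(0,0,1,-1)$ are $\frac43$ and $8$, so the point is nondegenerate.

*Step 4: stability.* By Lemma 3.4 it is enough to show that every $G=K+p_3+p_2+p_1\ne K$ with $p_3\in W$ reverses a node or has a nondegenerate critical point. Suppose that $G$ reverses no node.

At an even node we have $\sigma_{-v}=\sigma_v$, while $p_3(-v)=-p_3(v)$. So (3.1), with $G_0=K$, forces $p_3$ to vanish at all even nodes. Subtracting a multiple of $h$ and applying Lemma 3.3, we find $p_3=4th$ for some $t$. Write $G=I_t+q+p_1$, where $q$ is a quadratic form.

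By (3.7), we may now use (3.1) with $G_0=I_t$ at the even nodes. It gives $\omega_{ij}\,q(v^{ij})\ge0$ for all $i,j$. By (3.3), $q$ then vanishes at all even nodes. These include all nodes of types $2,3,4$, so the mixed coefficients of $q$ vanish. Hence $q$ is constant on the nodes of type 1, and it vanishes at $\pm v^{11}$ as well. By Lemma 3.3, $q=0$.

Applying (3.1) once more, we see that the odd function $p_1$ vanishes at all even nodes. So $p_1=0$. Thus $G=I_t$, and $t\ne0$ because $G\neq K$. By Step 3, $G$ has a nondegenerate critical point. This completes the case $n=4$.

*Step 5: higher dimensions.* For general $a,b$, take $f(x)+Q(u)$, where $Q$ is a quadratic form with inertia $(a,b,0)$. The origin is still algebraically isolated. It is topologically regular, because $y_1+Q(u)$ has no critical point.

Let $F$ be a $C^4$-small perturbation of $f+Q$. The equation $\nabla_uF=0$ has a $C^3$-small solution $u(x)$. The function $F(x,u(x))$ has gradient $\nabla_xF(x,u(x))$, so it is $C^4$-close to $f$. It therefore has a critical point near the origin, and so has $F$. ∎

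*Proof of Theorem 3.2.* We construct $T$ at random. Independently for each vertex $x\ne(1,\dots,1)$, choose one of its negative coordinates uniformly. Join $x$ to the vertex obtained by changing that coordinate. The result is a spanning tree. For fixed $i$, the edges of type $i$ belong to $T$ independently. Each does so with probability at least $1/n$, and all but one do so with probability at most $1/2$.

Let $p$ be a form of degree $1$, $2$, or $3$ that is nonzero at some node, say of type $i$. A nonzero multilinear polynomial of degree at most three on $\{\pm1\}^{n-1}$ is nonzero at no fewer than one eighth of the points. So $p$ is positive at $2^{n-5}$ or more nodes of type $i$, or negative at that many. In either case the expected number of these nodes with $\sigma_vp(v)<0$ is at least $2^{n-5}/n$. By Chernoff's bound, the actual number is less than $2^{n-6}/n$ with probability at most $\exp(-2^{n-8}/n)$.

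The forms $p$ lie in a space of dimension at most $n^3$. By the Sauer-Shelah lemma, for each $i$ they cut out at most $2^{n^4}$ sets $\{p>0\}$ among the nodes of type $i$, and likewise for $\{p<0\}$. For large $n$ we have $2n\,2^{n^4}\exp(-2^{n-8}/n)<1$. So there is a tree for which every such $p$ satisfies $\sigma_vp(v)<0$ at no fewer than $2^{n-6}/n$ nodes.

Take $f$ as in (2.4) for this tree, and let $G$ be as in Lemma 3.4(ii). By Lemma 3.3, the leading form of $G-K$ is nonzero at some node. By (3.1), $G$ reverses at least $2^{n-6}/n$ nodes. A sequence of perturbations violating the theorem would thus contradict Lemma 3.4. Theorem 2.1 gives the remaining assertions. ∎

## 4. INEQUALITY CONSTRAINTS AND ITERATED SCHUR COMPLEMENTS

The preceding theorems use the $C^4$ norm. With inequality constraints, the same kind of obstruction already occurs for quadratic data and the $C^2$ norm. In the nonsingular case stability can then be characterized completely.

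Let (1.1) have $C^2$ data. Assume that the LICQ holds at $\bar x$ and that all matrices (1.2) are nonsingular. Complete the binding constraint functions to local coordinates. The constraints with positive multipliers act as equations, also after a small perturbation. The problem thus becomes

$$\min\{F(u,x)\mid x\in\mathbb R^p,\ x\ge0\},\qquad\nabla F(0)=0,\tag{4.1}$$

where $u$ is free and $H=\nabla^2F(0)$ represents $A$ on $\operatorname{Ker}(B^T)$. Perturbed constraints give $C^2$-close coordinates. So stability for (1.1) is equivalent to stability for (4.1) under perturbations of $F$ alone.

By the inertia theorem [9, Theorem 2.1], the restriction of $H$ to each subspace $\{x_j=0,\ j\in J\}$ is nonsingular. Hence the Schur complement

$$S=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}$$

exists and has nonzero principal minors. Its inverse is the Schur complement of [9, Theorem 3.1]. So $\bar x$ is strongly stable exactly when $S$ is positive definite.

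For $q\in\mathbb R^p$, consider the linear complementarity problem

$$x\ge0,\qquad y=Sx+q\ge0,\qquad x^Ty=0.\tag{4.2}$$

It has finitely many solutions. For a solution $x$, put $\alpha=\{i\mid x_i>0\}$, $\beta=\{i\mid x_i=y_i=0\}$, and

$$S[x]=S_{\beta\beta}-S_{\beta\alpha}S_{\alpha\alpha}^{-1}S_{\alpha\beta}.$$

This matrix again has nonzero principal minors, and its order is less than $p$ if $q\ne0$. We can therefore make a recursive definition. The matrix of order zero is not removable. For $p\ge1$, the matrix $S$ is *removable* if there is a $q\ne0$ such that $S[x]$ is removable for every solution $x$ of (4.2). In particular, this holds if (4.2) has no solution for some $q$.

**THEOREM 4.1.** *Assume the LICQ, and let all $M(J)$ be nonsingular. Then $\bar x$ is $C^2$-stable if and only if $S$ is not removable.*

*Proof.* We use induction on $p$. Write $z=(u,x)$ and $Q(z)=\frac12z^THz$. The stationary points of $Q+q^Tx$ on $\{x\ge0\}$ correspond to the solutions $x$ of (4.2). They satisfy the hypotheses of the theorem, and by the quotient formula for Schur complements the matrix attached to such a point is $S[x]$.

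Suppose that the origin is unstable for (4.1). Then there are $F^k\to F$ in $C^2$ without stationary points in a fixed neighborhood of it. Choose $u_k\to0$ with $\nabla_uF^k(u_k,0)=0$. The point $(u_k,0)$ is not stationary. Hence $p\ge1$, and $t_k=|\nabla_xF^k(u_k,0)|$ is positive and tends to zero. Along a subsequence,

$$t_k^{-2}\big[F^k((u_k,0)+t_kz)-F^k(u_k,0)\big]\longrightarrow Q(z)+q^Tx,\qquad|q|=1,$$

in $C^2$ on compact sets. The functions on the left have no stationary points in balls whose radii tend to infinity. So every stationary point of the limit is unstable. By induction, every $S[x]$ is removable. Therefore $S$ is removable.

Conversely, let $S$ be removable by means of $q$. The restrictions of $H$ to the spans of the faces are nonsingular. So there is a $c>0$ such that a feasible $z\neq0$ is not stationary for any function whose gradient at $z$ differs from $Hz$ by less than $c|z|$.

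Let $\chi$ be a smooth cutoff function, equal to one near the origin. As $r\to0$, the function $F_1=F-\chi(z/r)(F-Q)$ tends to $F$ in $C^2$. It equals $Q$ near the origin, and it has no other stationary point in a fixed ball independent of $r$.

Fix $r$, take a much smaller $r'$, and put $F_2=F_1+t\chi(z/r')q^Tx$. For small $t>0$, the stationary points of $F_2$ in the ball are exactly those of $Q+tq^Tx$. They are finite in number, and by induction each is unstable.

Surround these points by small disjoint balls. In each ball, take a perturbation that leaves no stationary point there, and cut it off. The cutoff takes place on a compact shell without stationary points of $F_2$, so it creates none if the perturbation is small enough. We obtain functions arbitrarily $C^2$-close to $F$ without stationary points in the fixed ball. ∎

**REMARK 4.1.** For each $p$ the recursion unfolds into a first-order formula in the entries of $S$. Thus the criterion is semialgebraic, and it can be decided for rational $S$.

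**EXAMPLE 4.2.** Let $p=5$. Let $E$ have zero diagonal, with $E_{ij}=-1$ for $|i-j|=1$ and $E_{ij}=1$ for $|i-j|>1$. With $e=(1,\dots,1)^T$ and a small $\varepsilon>0$, put

$$S=ee^T-2I+\varepsilon E.$$

All principal minors of $S$ are nonzero. We show that the origin is $C^2$-stable for $\min\{\frac12x^TSx\mid x\ge0\}$, although the cone $\{x\ge0\mid x^TSx<0\}$ is contractible. In particular, the lower level sets do not change their homotopy type.

On the simplex $\{x\ge0\mid e^Tx=1\}$ the form equals $1-2|x|^2+\varepsilon x^TEx$, which is concave. The faces on which it is everywhere negative are the vertices and the four edges $\{i,i+1\}$. Every other face has a relative interior point where the form is positive. Project radially from these points, in order of decreasing dimension. By concavity, this deforms the negative set onto a path. So the cone is contractible.

Next, suppose that $E_{ij}(q_i+q_j)\ge0$ for all $i\ne j$. Comparing the pairs $12,34$ with $13,24$, and the pairs $23,45$ with $24,35$, shows that $q_i+q_j=0$ for all these pairs. Hence $q=0$.

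By compactness, there is a $c>0$ such that every unit vector $q$ has a pair $i,j$ with $E_{ij}(q_i+q_j)\le-c$. Solving $y_i=y_j=0$ with $x$ supported on $\{i,j\}$ gives

$$x_i+x_j=-\frac{q_i+q_j}{\varepsilon E_{ij}}\ge\frac c\varepsilon,\qquad x_i-x_j=\frac{q_i-q_j}{2+\varepsilon E_{ij}}.$$

For small $\varepsilon$, uniformly in $q$, we get $x_i,x_j>0$ and $y_l>0$ for $l\ne i,j$. So (4.2) has a solution for which $S[x]$ has order zero. Therefore $S$ is not removable, and Theorem 4.1 gives stability.

Matrices of degree zero for which (4.2) is always solvable are known (cf. [1]). The point of the example is that the homotopy type of the lower level sets gives no information either.

## REFERENCES

1. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic, Boston, 1992.
2. I. V. Dolgachev, *Classical Algebraic Geometry: A Modern View*, Cambridge U.P., 2012.
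3. J. A. González-Ramírez and I. Luengo, Deformations of functions without real critical points, *Comm. Algebra* 31:4255–4266 (2003).
4. M. S. Gowda and J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Math. Oper. Res.* 19:831–879 (1994).
5. S. M. Gusein-Zade, On the existence of deformations without critical points (the Teissier problem for functions of two variables), *Funct. Anal. Appl.* 31:58–60 (1997).
6. C. D. Ha, Application of degree theory in stability of the complementarity problem, *Math. Oper. Res.* 12:368–376 (1987).
7. I. N. Iomdin, Complex surfaces with a one-dimensional set of singularities, *Siberian Math. J.* 15:748–762 (1974).
8. H. Th. Jongen, P. Jonker, and F. Twilt, *Nonlinear Optimization in $\mathbb R^n$, I: Morse Theory, Chebyshev Approximation*, Peter Lang, Frankfurt, 1983.
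9. H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer, On inertia and Schur complement in optimization, *Linear Algebra Appl.* 95:97–109 (1987).
10. H. King, The number of critical points in Morse approximations, *Compositio Math.* 34:285–288 (1977).
11. M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points* (S. M. Robinson, Ed.), Academic, New York, 1980, pp. 93–138.
12. J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton U.P., 1968.
13. R. S. Palais, Extending diffeomorphisms, *Proc. Amer. Math. Soc.* 11:274–277 (1960).
14. S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5:43–62 (1980).
15. B. Teissier, Autour d'une question de Michel Herman, provisional manuscript, www.imj-prg.fr/~bernard.teissier/documents/Pb.Herman.2.pdf.
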